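# Non-Preemptive Queues with One Question per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitzenmacher showed that a queue gains a great deal from learning whether each job is above or below a threshold. We ask how far such advice can be pushed in the non-preemptive, non-idling M/G/1 queue with known load $\rho$ and known job distribution. We compare mean waiting time with that of Shortest Job First. The best fixed threshold has worst-case ratio exactly $\frac12(1+(1-\rho)^{-1/2})$. If the scheduler draws a fresh threshold for each job and remembers it, one bit gives ratio at most $1+\frac12\ln\frac{1+\rho}{1-\rho}$. For independently drawn questions this is asymptotically optimal, leading constant included. With $k$ possible answers, the optimal worst-case ratio for such questions is $(1+o(1))\frac d2\coth\frac d2$ as $\rho\to1$, uniformly in $k$, where $d=\frac1{k-1}\ln\frac1{1-\rho}$. Choosing each job's question adaptively saves at most a factor $2+o(1)$.

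## 1 Introduction

### 1.1 Motivation

Shortest Job First (SJF) needs the size of every job. In *Queues with Small Advice* [11], Mitzenmacher gives the scheduler only one bit per job, saying whether the job's size, or its predicted size, exceeds a threshold. For exponential and Weibull service times, a good threshold recovers much of the value of full information. This leaves open whether a threshold is the best use of the bit, and what the best use can guarantee for a general distribution. Mitzenmacher and Shahout [12] also ask how performance changes with the number of bits.

Coarse priority classes have a long history. Beja and Sid [2] characterize optimal classes, Matthews [10] compares two classes with SJF numerically, and Argon and Ziya [1] treat imperfect signals. The closest work concerns heavy traffic with a fixed service distribution. Chen and Dong [4] show that two preemptive classes match the growth rate of Shortest Remaining Processing Time (SRPT) for Weibull sizes, while their rule loses a polynomial factor for Pareto sizes. Liu, Lykouris, Shen, and Wierman [9] match that rate for lognormal-or-lighter tails while querying a vanishing fraction of jobs. They also prove that two FIFO priority queues cannot match it for a class of heavier tails.

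That negative result limits a scheduler with two classes, but a scheduler with one bit per job can have many classes. If it varies the threshold, the answer "long" means different things for different jobs. We study all non-preemptive, non-idling schedulers that know the job distribution and ask one question about each job. Write

$$\Lambda=\ln\frac1{1-\rho},\qquad d=\frac{\Lambda}{k-1},\qquad H(d)=\frac d2\coth\frac d2,$$

where $k\ge2$ is the number of possible answers. For the ratio of mean waiting time to that of SJF, we show the following.

- The best fixed yes/no question has worst-case ratio exactly $\frac12(1+(1-\rho)^{-1/2})$ (Theorem 1).
- A random threshold achieves $1+\frac12\ln\frac{1+\rho}{1-\rho}$ at every load. The guarantee holds for each job separately, in expectation (Theorem 2).
- For independently drawn questions, the optimal worst-case ratio is $(1+o(1))H(d)$ as $\rho\to1$ (Theorems 3 and 4). For one bit this is $(\frac12+o(1))\Lambda$.
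- If the questions and their timing may depend on the history of the queue, the worst-case ratio is still at least $(\frac12-o(1))H(d)$ (Theorem 5). So $\log_2\Lambda\pm O(1)$ bits per job are necessary and sufficient for a constant ratio.
- For each individual distribution and load, we determine the best waiting time achievable with independently drawn yes/no questions, up to an absolute constant (Theorem 6).

The upper bounds allow any prediction model, with SJF run on expected sizes given the full predictions. The worst-case lower bounds hold even for exact predictions. The improvement has a cost: long jobs must be kept in a priority queue, whereas [11] only inserts at the front or back.

Several of our tools are borrowed. Quantizing with a random offset known to the receiver is subtractive dithering [14], whose one-bit case is studied in [3]. Counting jobs by integrating work against $dr/r^2$ is a simple case of an identity of Scully, Grosof, and Harchol-Balter [15].

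## 2 Single Queues and Fixed Thresholds

### 2.1 Notation and Model

Jobs arrive as a Poisson process of rate $\lambda$. Each has a size $X>0$ and a prediction. These pairs are i.i.d. from an arbitrary joint distribution with $\mathbf E[X^2]<\infty$, and the prediction may be $X$ itself. We set

$$\rho=\lambda\mathbf E[X]<1,\qquad \epsilon=1-\rho,\qquad V=\lambda\mathbf E[X^2]/2 .$$

The scheduler knows $\lambda$ and the distribution, never preempts, and never idles while a job waits. Its mean waiting time $W$ is the long-run average of the expected number $N$ of waiting jobs, divided by $\lambda$. The queue starts empty, and we take the lower limit if the average does not converge.

A *question* is a map from predictions to $k$ answers, possibly using fresh private coins. The scheduler asks at most one question about each job. Apart from its questions and their answers, it sees only arrivals and the progress of service. We distinguish three kinds of scheme.

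- A *fixed* scheme asks the same question of every arrival.
- An *oblivious* scheme draws the arrivals' questions i.i.d., independently of everything else.
- An *adaptive* scheme chooses each question, and when to ask it before the job starts, using everything seen so far.

In all three, the order of service may depend on everything seen so far.

Our benchmark is SJF, which ranks jobs by $\mathbf E[X\mid\text{prediction}]$ and breaks ties by an independent uniform number attached to each job. Its mean waiting time is $W^*$. The *worst-case ratio* of a kind of scheme is the supremum, over systems of load $\rho$, of the infimum of $W/W^*$ over schemes of that kind. Every $o(1)$ refers to $\rho\to1$ and is uniform in $k$ and in the distribution.

The *slack* of a job is one minus the load due to jobs that SJF ranks ahead of it. Slacks lie in $[\epsilon,1]$, longer jobs have smaller slack, and the jobs with slack in $[s_1,s_2]$ bring load $s_2-s_1$. Asking whether the slack is below $s$ is a threshold question.

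Let $Q(s)$ be the fraction of jobs with slack below $s$. These jobs have the largest expected sizes. Hence any answer whose jobs bring load $s-\epsilon$ is given by at least a fraction $Q(s)$ of all jobs.

### 2.2 Priorities and the Conservation Law

We use two classical facts. First, suppose jobs carry i.i.d. indices $A$, possibly correlated with their sizes, and the smallest index is served first. A job of index $a$ then has expected wait [5, 13]

$$\frac{V}{G(a^-)\,G(a)},\qquad\text{where } G(a)=1-\lambda\mathbf E[X;A\le a]. \tag{1}$$

In particular, SJF makes a job of slack $s$ wait $V/s^2$. Integrating by parts,

$$W^*=V\Big(1+\int_\epsilon^1\frac{2Q(s)}{s^3}\,ds\Big). \tag{2}$$

The second fact is the Conservation Law for subsets [7, 8]. If a class defined by i.i.d. labels brings load $\rho'$, then under any of our schedulers its mean waiting work is at least $V\rho'/(1-\rho')$. Equality holds when the class has priority.

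Let $M$ be the expected size of a waiting job given what the scheduler has seen. Jobs are independent, so $M$ is determined by the job's own question and answer, and it equals $\mathbf E[X]$ before the question is asked. Let $B_r$ be the total size of the waiting jobs with $M\le r$. Since $\int_M^\infty M r^{-2}\,dr=1$, at every time we have

$$\mathbf E[N]=\int_0^\infty \mathbf E[B_r]\,\frac{dr}{r^2}. \tag{3}$$

In an oblivious scheme the Conservation Law applies to each class $\{M\le r\}$, so

$$\lambda W\ge V\int_0^\infty\Big(\frac1{G(r)}-1\Big)\frac{dr}{r^2},\qquad G(r)=\epsilon+\lambda\mathbf E[M;M>r]. \tag{4}$$

Serving the smallest $M$ first gives equality; this is the $c\mu$ rule [6]. With full predictions as labels, the same argument shows that $W^*$ is optimal.

### 2.3 Analysis of Fixed Thresholds

For a fixed yes/no question, the best scheduler is therefore a two-class priority rule. Suppose the low class has load $s-\epsilon$ and contains a fraction $q$ of the jobs. With $\kappa=\rho/\epsilon$, equation (1) recovers the formula of [11]:

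$$W=V\Big(\frac{1-q}{s}+\frac{q}{s\epsilon}\Big)=V\,\frac{1+\kappa q}{s}. \tag{5}$$

We have $q\ge Q(s)$, with equality for a threshold. So the best fixed scheme has $W=mV$, where

$$m=\min_s\frac{1+\kappa Q(s)}{s}\in[1,1/\epsilon].$$

By definition $Q(s)\ge(ms-1)^+/\kappa$, and (2) then gives

$$\frac{W^*}{V}\ge1+\frac{(m-1)^2}{\kappa}. \tag{6}$$

The resulting bound $m/(1+(m-1)^2/\kappa)$ on $W/W^*$ is largest at $m=\sqrt{\kappa+1}=\epsilon^{-1/2}$, where it equals $(m+1)/2$.

To see that this is tight, fix $m=\epsilon^{-1/2}$, and for small $\gamma>0$ let

$$Q(s)=(1-\gamma)\max\Big\{0,\ \frac{ms-1}{\kappa},\ 1-\frac{1-s}{\gamma}\Big\}+\gamma\,\frac{s-\epsilon}{\rho}.$$

This function is convex and increases strictly from $0$ to $1$. It describes a system with three exactly predicted sizes, a piece of slope $c$ corresponding to size $1/(\lambda c)$. Every fixed scheme has $W\ge(1-\gamma)mV$, while $W^*/V$ tends to the right side of (6) as $\gamma\to0$. We have shown the following.

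**Theorem 1.** *At every load, the worst-case ratio of fixed one-bit schemes is $\frac12\big(1+(1-\rho)^{-1/2}\big)$.*

## 3 Adding Randomness

### 3.1 The one-bit system

Let $R=1+\frac12\ln\frac{1+\rho}{1-\rho}$. For each job we draw a threshold $S$ that has

$$\text{mass }\ \frac1{R(2-\epsilon)}\ \text{ at }\epsilon,\qquad\text{density }\ \frac{2}{R\,s(2-s)^2}\ \text{ on }(\epsilon,1].$$

The total mass is $1$, because $\frac2{s(2-s)^2}=\frac1{2s}+\frac1{2(2-s)}+\frac1{(2-s)^2}$.

The job is *long* if its slack is below $S$, and *short* otherwise. Short jobs have top priority. Long jobs are served in decreasing order of $S$, so those known to exceed a larger size wait longer.

The load left unused by the short jobs and the long jobs with $S>s$ is

$$\epsilon+\mathbf E[S-\epsilon;S\le s]\ \ge\ \mathbf E[S;S\le s]\ =\ \frac{s}{R(2-s)}.$$

Taking $s=1$ in this bound, (1) shows that a short job has expected wait at most $VR$. A long job with threshold $s$ has expected wait at most $VR^2(2-s)^2/s^2$. Averaging over its threshold, a job of slack $\sigma$ has expected wait at most

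$$VR+\int_\sigma^1\frac{2}{R\,s(2-s)^2}\cdot\frac{VR^2(2-s)^2}{s^2}\,ds
=VR\Big(1+\int_\sigma^1\frac{2\,ds}{s^3}\Big)=R\cdot\frac V{\sigma^2}.$$

This is $R$ times its wait under SJF.

**Theorem 2.** *For every load, service distribution, and prediction model, there is an oblivious one-bit scheme under which a job of any given slack has expected wait at most $1+\frac12\ln\frac{1+\rho}{1-\rho}$ times its expected wait under SJF.*

### 3.2 The system with $k$ answers

Define the *level* of a job as $\tau=\ln(1/\text{slack})\in[0,\Lambda]$. We use $k-1$ thresholds, almost evenly spaced in level, with a common random shift. The spacing must be finer near level $0$, so for $\tau\ge0$ we set

$$\delta(\tau)=D\min\Big\{1,\frac{\tau+\Lambda^{1/3}}{\Lambda^{2/3}}\Big\},\qquad \phi(\tau)=\int_0^\tau\frac{dx}{\delta(x)},$$

with $D$ chosen so that $\phi(\Lambda)=k-1$. For large $\Lambda$ we have $\Lambda\le D(k-1)\le\Lambda+\Lambda^{2/3}\ln\Lambda$, so $D=(1+o(1))d$.

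A job has *position* $P=\phi(\tau)$. We draw $\Theta$ uniformly from $[0,1)$ and ask for $\lfloor P+\Theta\rfloor$, which takes at most $k$ values. The job's index is $A=\lfloor P+\Theta\rfloor-\Theta$. The error $P-A$ is uniform on $[0,1)$ and independent of the job.

Let $\sigma(t)=e^{-\phi^{-1}(t)}$ for $t\ge0$, and $\sigma(t)=1$ for $t<0$. Jobs with $P\le t$ bring load at most $1-\sigma(t)$. Hence the function $G$ in (1) is continuous and satisfies $G(a)\ge\int_a^{a+1}\sigma(t)\,dt$. For a job at position $t$, the ratio of its expected wait to its SJF wait is therefore at most

$$I=\int_0^1\frac{dy}{F(y)^2},\qquad F(y)=\int_{-y}^{1-y}h(v)\,dv,\qquad h(v)=\frac{\sigma(t+v)}{\sigma(t)}.$$

Here $h$ is nonincreasing, so $F$ is nondecreasing. If $h(v)$ were exactly $e^{-\delta v}$ for a constant $\delta$, we would have $F(y)=e^{\delta y}(1-e^{-\delta})/\delta$ and

$$I=\frac\delta2\cdot\frac{1+e^{-\delta}}{1-e^{-\delta}}=H(\delta). \tag{7}$$

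It remains to account for the boundary and the varying spacing. We use that $H$ is increasing, that $H(x)\ge\max\{1,x/2\}$, and that $H(cx)\le cH(x)$ for $c\ge1$. Let $K=\ln\Lambda$.

*Jobs of level $\tau\le3K$.* Up to level $\tau+1$ the spacing is at most $\delta_0=2D\Lambda^{-1/3}$. Thus $h(v)\ge(1-\delta_0v)^+$ for $v\ge0$, and $h(v)\ge1$ for $v\le0$.

If $\delta_0\le1$, then $F\ge1-\delta_0/2$ and $I\le1+3\delta_0$. Otherwise $F(y)\ge\max\{y,1/(2\delta_0)\}$ and $I\le4\delta_0$. In both cases

$$I\le1+8D\Lambda^{-1/3}\le(1+o(1))H(D).$$

*Jobs of level $\tau>3K$.* Write $\delta=\delta(\tau)\le D$. The logarithm of the spacing is $\Lambda^{-1/3}$-Lipschitz, so within $3K$ of $\tau$ the spacing is $\delta(1+O(K\Lambda^{-1/3}))$. Since $K^2\Lambda^{-1/3}\to0$,

$$h(v)=(1+o(1))e^{-\delta v}\qquad\text{for }|v|\le2K/\delta .$$

If $\delta\le2K$, this covers $|v|\le1$, and (7) gives $I=(1+o(1))H(\delta)$.

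If $\delta>2K$, we split the integral at $y=K/\delta$.

- For $y\le K/\delta$, the window $[-y,1-y]$ contains $[-y,K/\delta]$. So $F(y)\ge(1-o(1))e^{\delta y}/\delta$, and these $y$ contribute at most $(1+o(1))\delta/2$.
- For $y>K/\delta$, the window contains $[-y,0]$. Monotonicity of $h$ gives $F(y)\ge(1-o(1))e^K(1/\delta+y-K/\delta)$, and these $y$ contribute $O(\delta e^{-2K})$.

So again $I\le(1+o(1))H(\delta)$. Finally, $H(\delta)\le H(D)=(1+o(1))H(d)$.

**Theorem 3.** *For every service distribution and prediction model, there is an oblivious $k$-answer scheme under which a job of any given slack has expected wait at most $(1+o(1))H(d)$ times its expected wait under SJF, as $\rho\to1$.*

## 4 Lower Bounds

### 4.1 A hard distribution

We construct a system whose waiting time under SJF is spread evenly over about $\Lambda$ size scales. Each answer can reveal much about only one of them.

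Let $\eta=\Lambda^{-2}$, with $\Lambda$ large. For $s\in[\epsilon,1]$, jobs of type $s$ have size

$$x(s)=\max\{1,\eta/s\}$$

and arrive at rate $ds/x(s)$. Predictions are exact. Types in $ds$ bring load $ds$, so the total load is $\rho$ and we may identify type with slack. We have

$$1-\eta\le\lambda\le1,\qquad \mathbf E[X]\le2,\qquad V=\frac12\int_\epsilon^1x(s)\,ds=\frac12+o(1).$$

Since $1/x(s)\le s/\eta$,

$$\lambda W^*=V\int_\epsilon^1\frac{ds}{x(s)s^2}\le\frac{V\Lambda}{\eta}. \tag{8}$$

We claim that for every question with $k$ answers, the conditional mean $M$ satisfies

$$\lambda\mathbf E[g(M)]\le\frac{\eta\Lambda}{H(d)},\qquad\text{where } g(m)=m(m-2)^+. \tag{9}$$

We first reduce to threshold questions by a standard quantization argument. The function $g$ is convex. Let $\ell_i$ be a supporting line of $g$ at the conditional mean of answer $i$. Then

$$\mathbf E[g(M)]=\sum_i\mathbf E[\ell_i(X);\text{answer }i]\le\mathbf E\big[\max_i\ell_i(X)\big].$$

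The maximizing line divides the sizes into at most $k$ intervals $C_i$. As $\ell_i\le g$, the last expression is at most $\sum_i\Pr(C_i)\,g(\mathbf E[X\mid C_i])$. It therefore suffices to prove (9) for partitions into intervals.

The interval containing size $1$ has mean at most $\mathbf E[X]\le2$, so it contributes nothing. Each other interval corresponds to a range of types $[s_1,s_2]\subseteq[\epsilon,\eta]$, with load $s_2-s_1$ and arrival rate $(s_2^2-s_1^2)/(2\eta)$. Its contribution is at most

$$\frac{(\text{load})^2}{\text{rate}}=2\eta\,\frac{s_2-s_1}{s_2+s_1}=2\eta\tanh\Big(\frac12\ln\frac{s_2}{s_1}\Big).$$

There are at most $k-1$ such intervals, and their values of $\ln(s_2/s_1)$ sum to at most $\Lambda$. Since $\tanh$ is increasing and concave on $[0,\infty)$, the total is at most $2\eta(k-1)\tanh(d/2)=\eta\Lambda/H(d)$. This proves (9).

### 4.2 The oblivious system

Take $G$ as in (4), and let $r_1=\eta^2/\epsilon$. We have $\int_2^\infty M\,\mathbf 1[M>r]\,dr=g(M)$. Averaging (9) over the question gives

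$$\int_2^{r_1}G(r)\,dr\le2\eta^2+\frac{\eta\Lambda}{H(d)}=(1+o(1))\frac{\eta\Lambda}{H(d)}. \tag{10}$$

The last step uses $\Lambda/H(d)\ge\Lambda/H(\Lambda)\ge1$. Now $\ln(r_1/2)=(1-o(1))\Lambda$, so the Cauchy–Schwarz inequality gives

$$\int_2^{r_1}\frac{dr}{r^2G(r)}\ \ge\ \frac{\big(\int_2^{r_1}dr/r\big)^2}{\int_2^{r_1}G(r)\,dr}\ \ge\ (1-o(1))\,H(d)\,\frac\Lambda\eta. \tag{11}$$

By (4), $\lambda W/V$ is at least this integral minus $\frac12$. Comparing with (8) gives $W\ge(1-o(1))H(d)W^*$, which matches Theorem 3.

**Theorem 4.** *As $\rho\to1$, the worst-case ratio of oblivious $k$-answer schemes is $(1+o(1))H(d)$, uniformly in $k\ge2$. The lower bound holds with bounded sizes and exact predictions.*

### 4.3 The adaptive system

An adaptive scheduler can search for jobs of a given scale just when a backlog builds up at that scale. The jobs with $M\le r$ then no longer form a Poisson stream, and (4) does not apply. We replace it with a drift argument on the same system.

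Fix a horizon $t$. The expected idle time in $[0,t]$ is $\epsilon t$ plus the expected workload at time $t$, so it is at most $2\epsilon t$ for large $t$. For $r\ge2$, redefine

$$G(r)=2\epsilon+\frac1t\,\mathbf E\Big[\sum_j M_j\,\mathbf 1[M_j>r]\Big],$$

where the sum is over jobs questioned by time $t$. Replacing the leading factor $M_j$ by the true size $X_j$ does not change the expectation.

Just before a job is questioned, its size is independent of everything the scheduler has seen. So (9) applies to each question, conditionally on the past. At most $\lambda t$ questions are asked in expectation. Hence (10) and (11) hold for the new $G$.

Fix $r\ge2$, and let $Y$ be $B_r$ plus the remaining size of the job in service. Unquestioned jobs count toward $B_r$, since $\mathbf E[X]\le2$. For $b>0$ let

$$f(y)=\tfrac12\big((b-y)^+\big)^2 .$$

On $[0,\infty)$ this function is convex, nonincreasing, and $b$-Lipschitz. Taking simultaneous events in turn, $f(Y)$ changes in four ways.

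1. Between events it grows at rate $(b-Y)^+-b\,\mathbf 1[\text{idle}]$.
2. An arrival of size $X\ge1$ changes it by at least $-X(b-Y)^++\frac12\mathbf 1[Y\le b-1]$. Arrivals thus contribute an expected rate of at least $-\rho(b-Y)^++\frac\lambda2\mathbf 1[Y\le b-1]$.
3. An answer can only lower $Y$, so it cannot lower $f(Y)$.
4. Starting a job with $M_j>r$ lowers $f(Y)$ by at most $bX_j$. Starting any other job leaves $Y$ unchanged.

The total change over $[0,t]$ is at most zero, because $Y$ starts at $0$, where $f$ is largest. Let bars denote probability and expectation at a uniformly random time in $[0,t]$. Summing the four contributions and dropping the nonnegative term $\epsilon(b-Y)^+$, we find

$$\frac\lambda2\,\overline{\Pr}(Y+1\le b)\le b\,G(r)\qquad\text{for all }b>0.$$

Consequently

$$\overline{\mathbf E}[Y+1]\ge\int_0^\infty\Big(1-\frac{2bG(r)}{\lambda}\Big)^+db=\frac{\lambda}{4G(r)}.$$

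Each job contributes at most $X^2/2$ to the time integral of the remaining size in service. That remaining size therefore has mean at most $V\le1$, and

$$\overline{\mathbf E}[B_r]\ge\frac{\lambda}{4G(r)}-2.$$

Since $\lambda/4=(1+o(1))V/2$, equations (3) and (11) give

$$\overline{\mathbf E}[N]\ge\frac\lambda4\int_2^{r_1}\frac{dr}{r^2G(r)}-1\ge\Big(\frac12-o(1)\Big)H(d)\,\frac{V\Lambda}{\eta}.$$

The error term does not depend on $t$. We let $t\to\infty$ and compare with (8).

**Theorem 5.** *As $\rho\to1$, the worst-case ratio of adaptive $k$-answer schemes is at least $(\frac12-o(1))H(d)$, uniformly in $k\ge2$. The bound holds with bounded sizes and exact predictions.*

As $H(d)\ge d/2$, a constant ratio requires $k=\Omega(\Lambda)$. Conversely, by Theorem 3, $k=O(\Lambda)$ achieves any fixed ratio above $1$ as $\rho\to1$. Theorems 4 and 5 also hold for mean sojourn time, because $\mathbf E[X]\le2$ is negligible next to the bound in (8).

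## 5 Specific Distributions and Numerical Results

### 5.1 One bit for a given distribution

The hard system spreads its waiting time over many scales. For oblivious one-bit schemes, this turns out to be the only obstacle. Given any system, let $J$ be the least integer with $2^{-J}\le\epsilon$, and put

$$c_j=2^j\sqrt{Q(2^{-j})}\quad(0\le j<J),\qquad \Psi=\sum_jc_j .$$

For a job of slack $\sigma<1$, the sum of $4^j$ over all $j\ge0$ with $\sigma<2^{-j}$ lies between $\frac14\sigma^{-2}$ and $\frac43\sigma^{-2}$. Thus $W^*=\Theta(V\sum_jc_j^2)$.

*Upper bound.* With probability $p_j=c_j/\Psi$ we ask whether the slack is below $2^{-j-1}$. A yes puts the job in class $j+1$, and a no puts it in class $0$. Lower classes are served first, and class $J$ is empty.

The load left unused by classes $0,\dots,j$ is at least $\epsilon+p_j(2^{-j-1}-\epsilon)^+\ge p_j2^{-j-1}$. By (1), class $0$ contributes at most $2V/p_0=2Vc_0\Psi$ to $W$. Class $j\ge1$ contributes at most

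$$p_{j-1}Q(2^{-j})\cdot\frac{2\cdot4^j\,V}{p_{j-1}p_j}=2Vc_j\Psi .$$

Summing gives $W\le2V\Psi^2$.

*Lower bound.* Take any oblivious one-bit scheme. For each question, call the answer with the larger conditional mean "yes". The other answer has mean at most $\mathbf E[X]$. Let $w=\lambda\mathbf E[X;\text{yes}\mid\text{question}]$.

Let $m_j=(2^{-j}-\epsilon)/(\lambda Q(2^{-j}))$ be the mean size of the jobs with slack below $2^{-j}$, and let $m_J=\infty$. This sequence is nondecreasing and starts at $m_0=\mathbf E[X]$. An answer with mean above $m_j$ must be a yes with $w<2^{-j}$. So for $r\ge m_j$, the function $G$ of (4) satisfies

$$G(r)\le2^{-j}\pi_j,\qquad\text{where }\pi_j=2^j\epsilon+\mathbf E[2^jw;\,2^jw<1].$$

Summing two geometric series gives $\sum_{j<J}\pi_j\le4$. Set $e_j=\frac{2^j}{\lambda}\big(\frac1{m_j}-\frac1{m_{j+1}}\big)$. Restricting (4) to $r\ge m_0$ and applying Cauchy–Schwarz,

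$$\frac WV+\frac1\rho\ \ge\ \sum_j\frac{e_j}{\pi_j}\ \ge\ \frac14\Big(\sum_j\sqrt{e_j}\Big)^2 .$$

On the other hand, $c_j^2\le2^j/(\lambda m_j)=\sum_{i\ge j}2^{j-i}e_i$, so $\Psi\le(2+\sqrt2)\sum_i\sqrt{e_i}$. Hence $W/V+1/\rho\ge\Psi^2/47$.

We always have $W\ge W^*\ge V$. If $\rho>\frac12$, it follows that $3W/V\ge\Psi^2/47$. If $\rho\le\frac12$, then $\Psi=1$ and $W\ge V\Psi^2$.

**Theorem 6.** *For every load, service distribution, and prediction model, the infimum of $W$ over oblivious one-bit schemes lies between $V\Psi^2/141$ and $2V\Psi^2$. Its ratio to $W^*$ is therefore $\Theta\big((\sum_jc_j)^2/\sum_jc_j^2\big)$, with absolute constants.*

As an example, take exactly predicted Pareto sizes with a fixed index $\alpha>2$. Then $Q(s)=((s-\epsilon)/\rho)^{\alpha/(\alpha-1)}$. Up to constant factors $c_j$ equals $2^{j(\alpha-2)/(2\alpha-2)}$, except that the last term may be smaller. One random threshold is thus within a constant factor of $W^*=\Theta(\epsilon^{-(\alpha-2)/(\alpha-1)})$.

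By (5), the best fixed threshold gives $\Theta(\epsilon^{-(\alpha-1)/\alpha})$, in line with the exponent found by Chen and Dong [4]. The preemptive scheme of [11] has mean sojourn time $(VQ(s)/\epsilon+\mathbf E[X])/s$, so its best threshold has this larger exponent too.

### 5.2 Numerical values

The table evaluates the formulas of Theorems 1 and 2. The last row is only an upper bound, and the fixed guarantee is the better one at the lower loads.

| $\rho$ | 0.9 | 0.95 | 0.98 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|---|---|
| Fixed threshold, exact worst case | 2.08 | 2.74 | 4.04 | 5.50 | 16.31 | 50.50 |
| Random threshold, upper bound | 2.47 | 2.83 | 3.30 | 3.65 | 4.80 | 5.95 |

## 6 Conclusions

In a non-preemptive queue, varying the threshold lowers the worst-case ratio of one-bit advice from order $(1-\rho)^{-1/2}$ to $(\frac12+o(1))\ln\frac1{1-\rho}$. No choice of one yes/no question per job removes the logarithm.

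Our bounds for adaptive schemes differ by a factor of two. We suspect that Theorem 5 gives the right constant for fixed $k$, but we have not proved this. The lower bounds also do not cover preemptive schedulers, which can learn about a job by serving part of it, or advisors that use one job's bit to describe another job.
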